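# Sharp Limits of Disintegrated Information Bounds for Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a mutual-information generalization bound for unsupervised domain adaptation (UDA) can gain by conditioning on unlabelled target data. Wang and Mao replace the term $\sqrt{I(W;Z_i)}$ of the individual-sample bound by $\mathbb E\sqrt{I^{X'_j}(W;Z_i)}$, averaged over the $m$ target points, and describe the two bounds as incomparable. We bound the second term from below in terms of the first, and construct matching examples. The results hold for every algorithm satisfying a second-moment condition on the information density, which cannot be dropped. They determine, up to universal constants, both the smallest possible value of the disintegrated term and the largest possible saving. For bounded information density, the saving is $O(1/m)$, and a bound of order $n^{-1/2}$ can be reduced to order $\min\{n^{-1/2},m/n\}$ but no further. We also treat batches of target points and lautum information.

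## 1 Introduction

This paper concerns UDA, in which an algorithm computes a hypothesis $W$ from $n$ labelled source instances $Z_i$ and $m$ unlabelled target inputs $X'_j$. Information-theoretic bounds on its generalization error add a domain discrepancy to a term measuring how much $W$ reveals about the source sample. In Wu et al. (2020) and Masiha et al. (2021), that term is based on $I(W;Z_i)$. We call such a bound *target-blind*, because the target sample has been averaged out.

To expose the role of unlabelled data, Wang and Mao (2023a), henceforth WM, condition on one target input and take its expectation outside the square root. Conditioning increases the information, whereas moving the expectation outside decreases the bound. WM therefore regard their bound and the target-blind one as incomparable. They also suggest tightening the analysis further with priors that depend on target data. This leaves a quantitative question: how much can such conditioning gain?

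We answer it up to universal constants. Let $I=I(W;Z_i)$, and let $KI$ bound the second moment of the positive part of the information density. Let $B^*$ be the infimum of WM's term over all problems and algorithms with these parameters. For $m\ge2$, $K\ge3$ and $0<I\le K/4$, we prove

$$
B^*\asymp\min\Big\{mI,\ \sqrt I\,(I/K)^{1/(2m)}\Big\},
\qquad
\sqrt I-B^*\asymp\min\Big\{\sqrt I,\ \frac{1+\sqrt I\log(eK/I)}{m}\Big\}.
$$

Conditioning on $b\le m/2$ target points replaces $m$ by $m/b$ in both formulas.

When $K$ is bounded and $I\asymp1/n$, a better rate is thus possible exactly when $m=o(\sqrt n)$. In that range we construct an algorithm for which WM's bound has the order of the true error, while conditioning on any other number of target points gives a worse rate. For $m\gg\sqrt n$, WM's bound cannot improve even the leading constant.

## 2 Related Work

**Domain Adaptation.** Much of the theory concerns the discrepancy term (Ben-David et al., 2010; Nguyen et al., 2022). Wang and Mao (2024) improve that term using $f$-divergences and localization. We study the algorithm-dependent term, and the discrepancy is the same in the bounds we compare.

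**Information-Theoretic Generalization Bounds.** The framework is due to Russo and Zou (2016) and Xu and Raginsky (2017), and its individual-sample form to Bu et al. (2019). Disintegration was introduced into it by Negrea et al. (2019). It was developed by Haghifam et al. (2020), Harutyunyan et al. (2021), Hellström and Durisi (2022) and Lu et al. (2026), among others. The closest comparisons with unconditional bounds are the qualitative discussion in WM's Appendix C.1 and the supersample experiments of Wang and Mao (2023b), in which either bound can be smaller.

**Lower Bounds on Information Terms.** Livni (2023) and Attias et al. (2024) construct problems on which accurate learners must reveal much information. Our inequalities instead compare two bounds for the same algorithm on an arbitrary problem. The only earlier such lower bound we know is elementary: an information of at most one nat is dominated by its square root. Yueksel (2026) uses this observation for disintegrated bounds. For a uniform binary $Z_i$, it bounds WM's term below by $I$. We replace this by the optimal order $\min\{\sqrt I,mI\}$.

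Our proofs use three standard tools: Han's inequality (Han, 1978), tensorization of strong data processing inequalities (Ahlswede and Gács, 1976; Raginsky, 2016), and the tensor-power trick. The second example in Appendix C.1 uses the product sets that give equality in Finner's (1992) inequality.

## 3 Preliminary

All spaces are standard Borel and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

Let $\mu,\mu'$ be the source and target distributions on $\mathcal X\times\mathcal Y$. The source sample is $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. Independently, $S'=(X'_1,\dots,X'_m)$ is drawn i.i.d. from the input marginal of $\mu'$. An algorithm is a kernel $P_{W|S,S'}$. Its expected generalization error is
$$\mathrm{Err}=\mathbb E[R_{\mu'}(W)-R_S(W)],$$
where $R_{\mu'}$ is the target population risk and $R_S$ is the source empirical risk.

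**Definition 3.1 (Information measures).** Let $P=P_{W,Z_i}$ and $Q=P_W\otimes\mu$. The mutual information, the lautum information (Palomar and Verdú, 2008) and the Hellinger distance are given by
$$
I=\mathrm{D_{KL}}(P\|Q),\qquad L=\mathrm{D_{KL}}(Q\|P),\qquad H^2=\int(\sqrt{dP}-\sqrt{dQ})^2 .
$$
The information density is $\iota=\log(dP/dQ)$. For $U$ independent of $Z_i$, the disintegrated quantities $I^u,L^u,H^u$ use $P_{W,Z_i|U=u}$ and $P_{W|U=u}\otimes\mu$ instead.

**Definition 3.2 (Disintegrated term).** For $0\le b\le m$, let $T$ be a uniformly random $b$-element subset of $[m]$, independent of $(S,S',W)$. Set
$$
U=(T,(X'_j)_{j\in T}),\qquad \rho=b/m,\qquad B_b=\mathbb E\sqrt{I^U}.
$$
The index $i$ is suppressed in this notation. Let $G_b$ be the average of $B_b$ over $i\in[n]$.

For a loss in $[0,1]$, Pinsker's inequality, applied conditionally on $U$ and also to $(\mu,\mu')$, gives
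$$
|\mathrm{Err}|\le \frac{G_b}{\sqrt2}+\sqrt{\tfrac12\mathrm{D_{KL}}(\mu\|\mu')}.\tag{1}
$$
The case $b=0$, where $B_0=\sqrt I$, is the target-blind bound. The case $b=1$ is WM's Theorem 5.1, since
$$
G_1=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\mathbb E\sqrt{I^{X'_j}(W;Z_i)}.
$$
Our lower bounds do not involve the loss, so they apply equally to the subgaussian form of (1).

## 4 Lower Bounds for the Disintegrated Term

We begin with a tail condition that involves only the joint law of $(W,Z_i)$.

**Assumption 1 (Second moment).** $0<I<\infty$, and $\mathbb E_P[\iota_+^2]\le KI$ for some $K\ge1$.

**Remark 4.1.** If $\iota\le\Lambda$, one may take $K=\Lambda+2$. If $W$ or $Z_i$ takes at most $q$ values, one may take $K=2\log(q/I)+5$. Both claims are checked in Appendix B.6. The assumption implies $I\le K$, because $I\le\mathbb E_P\iota_+\le\sqrt{KI}$.

### 4.1 Lower Bounds in Additive Form

**Theorem 4.1.** *Under Assumption 1, for $1\le b\le m$,*
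$$
B_b\ge\sqrt I-C\rho\Big(1+\sqrt I\log\frac{eK}{I}\Big).
$$

If the square root of KL divergence were convex, Jensen's inequality would give $B_b\ge\sqrt I$. The proof bounds the failure of convexity by the entropies of a few nonnegative statistics. Each entropy contracts by the factor $\rho$ when $S'$ is replaced by $U$.

### 4.2 Lower Bounds in Multiplicative Form

Theorem 4.1 is uninformative when $\sqrt I\ll\rho$. Applying it to independent copies of the problem gives a result that covers this range and needs no tail assumption.

**Theorem 4.2.** *For every algorithm and $1\le b\le m$,*
$$
\mathbb E\sqrt{\min\{I^U,L^U\}}\ \ge\ \mathbb E H^U\ \ge\ c\min\{H,\ H^2/\rho\}.
$$

For $b=1$, the left side is the term in WM's Corollary 5.1. Since $H$ dominates total variation, it is itself a valid target-blind term for bounded losses. Once $m\ge1/H$, combining lautum information with disintegration improves on it by at most a constant factor.

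For mutual information, large values of $\iota$ allow a second kind of saving.

**Theorem 4.3.** *Under Assumption 1, for $1\le b\le m/2$,*
$$
B_b\ge c\min\Big\{\frac I\rho,\ \sqrt I\,\Big(\frac IK\Big)^{\rho/2}\Big\}.
$$

Averaging over the source sample compares the complete bounds.

**Corollary 4.1.** *Suppose Assumption 1 holds with the same $K$ for every $i$ with $I(W;Z_i)>0$. Then*
$$G_1\ge G_0-C\sqrt K/m.$$
*If also $m\ge\max\{2,\log K\}$, then $G_1\ge c\min\{G_0,\ mG_0^2\}$.*

**Remark 4.2.** For any prior $\Pi_u$ on hypotheses, $\mathbb E_{Z_i}\mathrm{D_{KL}}(P_{W|Z_i,U=u}\|\Pi_u)\ge I^u$. Our lower bounds therefore also apply when $I^{X'_j}(W;Z_i)$ is bounded through a prior depending on $X'_j$, as proposed in WM's Section 5.2.

### 4.3 Lower Bounds via the Interaction Term

WM's Remark 5.1 separates the conditional information into two parts. Averaged over $j$, their identity reads
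$$
\frac1m\sum_{j=1}^m I(W;Z_i|X'_j)=I+\Gamma,\qquad \Gamma=\frac1m\sum_{j=1}^m I(X'_j;Z_i|W).
$$
They argue that the interaction term vanishes as the samples grow. The next result shows that a substantial saving requires it to be large relative to $I$.

**Theorem 4.4.** *Under Assumption 1, for $1\le b\le m$,*
$$
B_b\ge\sqrt I-\sqrt{6\rho\,I(W;Z_i|U)\log(eK/I)}.
$$

In particular, $B_1\le\frac12\sqrt I$ forces $I+\Gamma\ge mI/(24\log(eK/I))$. Jensen's inequality also gives $B_1\le\sqrt{I+\Gamma}$. Hence $B_1=(1+o(1))\sqrt I$ whenever $\Gamma=o(I)$ and $\log(eK/I)=o(m)$.

**Remark 4.3.** Theorems 4.1–4.4 hold for any randomized observation $U$ of $S'$ whose KL strong data processing constant is at most $\rho$, with $\rho\le1/2$ in Theorem 4.3. We prove them in this generality.

## 5 Matching Examples and an Application

### 5.1 The Smallest Value and the Largest Saving

Fix $n,i,m,b$. Let $B^*(I,K)$ be the infimum of $B_b$ over all spaces, distributions and algorithms that have $I(W;Z_i)=I$ and satisfy Assumption 1 with parameter $K$.

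**Theorem 5.1.** *For $1\le b\le m/2$, $K\ge3$ and $0<I\le K/4$,*
$$
B^*(I,K)\asymp\min\Big\{\frac I\rho,\ \sqrt I\,\Big(\frac IK\Big)^{\rho/2}\Big\},
$$
$$
\sqrt I-B^*(I,K)\asymp\min\Big\{\sqrt I,\ \rho\Big(1+\sqrt I\log\frac{eK}I\Big)\Big\}.
$$
*Both orders are attained with $\mu=\mu'$ and binary inputs.*

The value $I/\rho$ comes from cancellation. The algorithm sometimes outputs a source label and sometimes its negative, with probabilities that agree exactly given a typical $U$. The other value comes from revealing a label only when all target inputs fall in a specified set. Letting $K\to\infty$ at fixed $I$ shows that no positive lower bound in terms of $I$ and $\rho$ alone is possible.

### 5.2 An Algorithm for Which Exactly One Target Point Helps

Cancellation can also make (1) tight, for an algorithm that ignores the order of its data.

**Theorem 5.2.** *For $2\le m\le\sqrt n$, there are a distribution $\mu=\mu'$, a loss in $[0,1]$, and an algorithm invariant under permutations of each sample, such that Assumption 1 holds with $K=3$ and*
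$$
\mathrm{Err}\asymp G_1\asymp\frac mn,\qquad G_0\asymp\frac1{\sqrt n},\qquad G_b\ge\frac c{\sqrt n}\quad(2\le b\le m).
$$

For fixed $m$, WM's bound gives the correct rate $1/n$ here, while the target-blind and fully conditioned bounds are at least of order $n^{-1/2}$. By Corollary 4.1, no algorithm with $K=3$ and $G_0\asymp n^{-1/2}$ has $G_1$ of smaller order.

## 6 Conclusion

We have determined the best possible effect of conditioning an individual-sample information bound on up to half of the target sample. The effect is governed by the fraction of that sample which is observed. One target point can improve the rate, but the largest possible saving vanishes as the target sample grows with $I$ and $K$ fixed. These results compare analyses of a fixed algorithm, and the examples are extremal constructions rather than practical learners. Unlabelled data may still help an algorithm reduce $I$ itself or the domain discrepancy.

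# Appendix

## A Definitions and Auxiliary Lemmas

Write $Pf=\int f\,dP$ and $\varphi(t)=t\log t-t+1$. Taylor's theorem and $\log t\le t-1$ give
$$
\frac{(t-1)^2}{2\max\{1,t\}}\le\varphi(t)\le(t-1)^2.\tag{2}
$$
For an integrable $x\ge0$, let $\operatorname{Ent}(x)=\mathbb E[x\log x]-\mathbb Ex\log\mathbb Ex$. This functional is convex and positively homogeneous, hence subadditive. For $a>0$ and bounded $\psi$,
$$
\operatorname{Ent}(x)\le\mathbb E[x\log(x/a)]-\mathbb Ex+a,\tag{3}
$$
$$
\operatorname{Ent}(x)\le\mathbb Ex\,\log\frac{\mathbb Ex^2}{(\mathbb Ex)^2},\tag{4}
$$
$$
\mathbb E[x\psi]\le\operatorname{Ent}(x)+\mathbb Ex\,\log\mathbb Ee^\psi.\tag{5}
$$
These follow respectively from $\varphi(\mathbb Ex/a)\ge0$, Jensen's inequality and the Donsker–Varadhan formula.

**Definition A.1.** For $0<\rho\le1$, a pair $(S',U)$ is *$\rho$-contracting* if
$$\operatorname{Ent}(\mathbb E[x(S')|U])\le\rho\operatorname{Ent}(x(S'))$$
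for every integrable $x\ge0$. Equivalently, the channel from $S'$ to $U$ contracts KL divergence from the law of $S'$ by the factor $\rho$.

The following lemma is standard (Han, 1978; Raginsky, 2016).

**Lemma A.1.** *The pair in Definition 3.2 is $(b/m)$-contracting. A product of independent $\rho$-contracting pairs is $\rho$-contracting.*

*Proof.* Change the law of $S'$ to $\nu$, keeping the channel to $U$. Write $\mathcal D(\cdot)$ for the KL divergence of a variable's new law from its original law. Write $\mathcal D(\cdot\mid\cdot)$ for the expected divergence of its new conditional law from that same original law. By the chain rule and convexity, each fixed $t\subseteq[m]$ satisfies
$$
\mathcal D(X'_t)=\sum_{j\in t}\mathcal D(X'_j\mid X'_{t\cap[j-1]})\le\sum_{j\in t}\mathcal D(X'_j\mid X'_{[j-1]}).
$$
Averaging over $t$ gives $\mathcal D(U)\le(b/m)\mathcal D(S')$.

For two independent pairs, the same tools give
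$$
\mathcal D(U_1,U_2)\le\mathcal D(U_1)+\mathcal D(U_2\mid S'_1)\le\rho\mathcal D(S'_1)+\rho\mathcal D(S'_2\mid S'_1)=\rho\mathcal D(S'_1,S'_2).
$$
Induction finishes the proof. ∎

**General setting.** In the rest of Appendix A and in Appendix B, $(S',U)$ is $\rho$-contracting, and $P_s,Q_s$ are probability kernels into a space $\Omega$. Put
$$P_u=\mathbb E[P_{S'}|U=u],\qquad P=\mathbb EP_{S'},$$
and define $Q_u,Q$ likewise. Let
$$
D=\mathrm{D_{KL}}(P\|Q),\qquad D_u=\mathrm{D_{KL}}(P_u\|Q_u),\qquad B=\mathbb E\sqrt{D_U}.
$$
The learning problem is the case $P_s=P_{W,Z_i|S'=s}$ and $Q_s=P_{W|S'=s}\otimes\mu$. There $D=I$, $D_u=I^u$ and $B=B_b$.

Contraction followed by Jensen's inequality shows that, for integrable $f\ge0$,
$$
\operatorname{Ent}(P_Uf)\le\rho\operatorname{Ent}_P(f),\qquad \operatorname{Ent}(Q_Uf)\le\rho\operatorname{Ent}_Q(f).\tag{6}
$$

For the next three lemmas, suppose $0<D<\infty$. We may also assume $D_U<\infty$ almost surely, since otherwise $B=\infty$ and all lower bounds on $B$ are trivial. Fix a finite version of $r=dP/dQ$, and let $\iota=\log r$. For measurable $E\subseteq\Omega$, define
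$$
D(E)=\int_E\varphi(r)\,dQ,\qquad D_u(E)=\int_E\varphi\Big(\frac{dP_u}{dQ_u}\Big)dQ_u,\qquad B(E)=\mathbb E\sqrt{D_U(E)}.
$$
Set $f_-=\varphi(r)\mathbf 1_{r<1}$ and $f_+=(\varphi(r)/r)\mathbf 1_{r>1}$, so that $0\le f_-\le1$ and $0\le f_+\le\iota_+$. Finally, put
$$
V_u(E)=Q_u[f_-\mathbf 1_E]+P_u[f_+\mathbf 1_E],
$$
$$
A_u(E)=\tfrac12\big(V_u(E)+P_u[\iota\mathbf 1_E]-Q_u[(r-1)\mathbf 1_E]\big).
$$
Both $V_U(E)$ and $A_U(E)$ are integrable with mean $D(E)$.

**Lemma A.2.** *Almost surely, $A_U(E)\le\sqrt{V_U(E)D_U(E)}$.*

*Proof.* Let $\chi(x)=x-1-\log x$. Each $g\in\{\varphi,\chi\}$ satisfies $2gg''\ge(g')^2$ on $(0,1)$. For $\varphi$, the substitution $x=e^{-y}$ reduces this to $e^y-1-y\ge y^2/2$. For $\chi$, it is the inequality $\chi(x)\ge(1-x)^2/2$.

Thus $\sqrt g$ is convex and decreasing on $(0,1]$, and it vanishes at $1$. Its tangent at $x_0\in(0,1)$ lies below it on $(0,1]$ and is negative beyond $1$. Therefore, for all $x>0$, and also for $x=0$ when $g=\varphi$,
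$$
2\sqrt{g(x_0)g(x)}\ge2g(x_0)+g'(x_0)(x-x_0).\tag{7}
$$

Let $t=dP_u/dQ_u$ and $w=f_-+tf_+$. We claim that, $Q_u$-almost everywhere,
$$
2\sqrt{w\varphi(t)}\ge w+t\log r-(r-1).\tag{8}
$$

- If $0<r<1$, use (7) with $g=\varphi$, $x_0=r$ and $x=t$.
- If $r>1$ and $t>0$, use (7) with $g=\chi$, $x_0=1/r$ and $x=1/t$. Multiply by $t$, and use $\chi(1/z)=\varphi(z)/z$.
- If $r=1$, or if $r>1$ and $t=0$, the claim is immediate.
- Since $P(r=0)=0$, for almost every $u$ we have $t=0$ on $\{r=0\}$. There (8) is an equality, with $0\log0=0$.

Integrate (8) over $E$ against $Q_u$, and apply Cauchy–Schwarz. ∎

**Lemma A.3.** *Suppose $E$ is contained in $\{r<1\}$ or in $\{r>1\}$, and $d=D(E)>0$. Let $f_0$ be $f_-\mathbf 1_E$ under $Q$ in the first case, and $f_+\mathbf 1_E$ under $P$ in the second. Let $f_1=|\iota|\mathbf 1_E$ under $P$, and $f_2=|r-1|\mathbf 1_E$ under $Q$. Denote their means by $\bar f_k$ and their entropies by $e_k$. Then*
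$$
d\le B(E)^2+\rho\sum_{k=0}^2\Big(e_k+\frac{3\bar f_ke_0}{d}\Big).\tag{9}
$$

*Proof.* Let $v=V_U(E)/d$ and $\psi=(v-1)/(v+1)$. Then $\mathbb Ev=1$, $|\psi|\le1$ and $0\le(1-\psi)\sqrt v\le1$. Lemma A.2 gives $(1-\psi)A_U(E)\le\sqrt{dD_U(E)}$. Taking expectations,
$$
d-\sqrt d\,B(E)\le\mathbb E[A_U(E)\psi].\tag{10}
$$
Because $\mathbb E(v-1)=0$, we have $\mathbb E\psi=-\frac12\mathbb E\frac{(v-1)^2}{v+1}$. Using $e^y\le1+y+y^2$ on $[-1,1]$, then (2) and (6), we obtain
$$
\log\mathbb Ee^{\pm\psi}\le|\mathbb E\psi|+\mathbb E\psi^2\le\frac32\mathbb E\frac{(v-1)^2}{v+1}\le3\operatorname{Ent}(v)\le\frac{3\rho e_0}d.
$$

Let $x_k$ be $P_Uf_k$ or $Q_Uf_k$, according to the measure assigned to $f_k$. By (5) and (6),
$$|\mathbb E[x_k\psi]|\le\rho(e_k+3\bar f_ke_0/d).$$
Since $E$ lies on one side of $\{r=1\}$, we have $2A_U(E)=x_0\pm(x_1-x_2)$. Now combine (10) with $d-B(E)^2\le2(d-\sqrt d\,B(E))$. ∎

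**Lemma A.4.** *Suppose $E\subseteq\{\iota\ge\lambda\}$, where $\lambda\ge4$. If $a=P[\iota\mathbf 1_E]>0$ and $a_2=P[\iota^2\mathbf 1_E]<\infty$, then*
$$
B\ge c\sqrt a\,(a^2/a_2)^{(\rho/2)(1+4/\lambda)}.
$$

*Proof.* Let $x=P_U[\iota\mathbf 1_E]$ and $y=Q_U[r\mathbf 1_E]$. The Donsker–Varadhan inequality with test function $\iota\mathbf 1_E$ gives
$$D_U\ge x-\log(1+y)\ge x-y.$$
Also $\mathbb Ey=P(E)\le a/\lambda$.

Let $\nu$ have density $v=x/a$ with respect to the law of $U$, and let $\mathcal G=\{y\le x/2\}$. Then $\nu(\mathcal G^c)\le2\mathbb Ey/a\le2/\lambda$, so $1/\nu(\mathcal G)\le1+4/\lambda\le2$. Jensen's inequality under $\nu(\cdot\mid\mathcal G)$ yields
$$
B\ge\sqrt{a/2}\;\mathbb E_\nu[v^{-1/2}\mathbf 1_{\mathcal G}]
\ge\sqrt{a/2}\;\nu(\mathcal G)\exp\Big(-\frac{\mathbb E[\mathbf 1_{\mathcal G}\,v\log v]}{2\nu(\mathcal G)}\Big).
$$
Since $v\log v\ge-1$, inequalities (6) and (4) give
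$$\mathbb E[\mathbf 1_{\mathcal G}\,v\log v]\le1+\operatorname{Ent}(v)\le1+\rho\log(a_2/a^2).$$
Substitution proves the claim. ∎

## B Omitted Proofs in Section 4

Under Assumption 1, write $\kappa=\log(eK/D)\ge1$.

### B.1 Proof of Theorem 4.1

Partition $\{r\ne1\}$ into two outer cells, $\{r<1/2\}$ and $\{r>3/2\}$, and the inner cells
$$
\{\varepsilon/2<r-1\le\varepsilon\},\qquad\{\varepsilon/2<1-r\le\varepsilon\},\qquad\varepsilon=2^{-1},2^{-2},\dots.
$$
Discard cells of $Q$-measure zero. We bound the sum in (9) on each remaining cell $E$.

*Inner cells.* Put $q=Q(E)$. Then $P(E)\asymp q$ and $d\asymp\varepsilon^2q$. On $E$, we have $f_0\asymp\varepsilon^2$ and $f_1\asymp f_2\asymp\varepsilon$. By (4),
$$
e_0\le C\varepsilon^2q\log(e/q),\qquad e_1,e_2\le C\varepsilon q\log(e/q).
$$
Since $q\le\min\{1,CD/\varepsilon^2\}$, the sum in (9) is at most
$$
C\varepsilon q\log(e/q)\le C\varepsilon q^{3/4}\le C\min\{\varepsilon,\ D^{3/4}\varepsilon^{-1/2}\}.
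$$
Summing the two geometric series, over $\varepsilon\le\sqrt D$ and over $\varepsilon>\sqrt D$, gives at most $C\sqrt D$.

*Outer cells.* Here $r|\log r|+|r-1|\le C\varphi(r)$, so $\bar f_k\le Cd$ for each $k$. By (3) with $a=D$,
$$
e_k\le\bar f_k\log(K/D)+\mathbb E[f_k\log(f_k/K)]+D,
$$
where the expectation uses the measure assigned to $f_k$. The middle term is at most $\mathbb Ef_k^2/K$, and we check that it is at most $CD$ in every case.

- On $\{r<1/2\}$, we have $f_0,f_2\le1$ and $r\log^2r\le1$. Hence $\mathbb Ef_k^2\le Q(E)\le Cd$ for each $k$.
- On $\{r>3/2\}$, we have $f_0\le f_1\le\iota_+$. Assumption 1 gives $\mathbb Ef_k^2/K\le D$ for $k=0,1$.
- For $k=2$ on that cell, use instead $Q[f_2\log(f_2/K)]\le Q[\mathbf 1_E\,r\log r]=\bar f_1\le Cd$.

Thus $e_k\le CD\kappa$, and the sum in (9) is at most $CD\kappa$.

*Summation.* We have $\sum_ED(E)=D$. Jensen's inequality for the $\ell^2$ norm gives
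$$
\sum_EB(E)^2\le\Big(\mathbb E\sqrt{\textstyle\sum_ED_U(E)}\Big)^2\le B^2.
$$
Summing (9) therefore yields $D\le B^2+C\rho(\sqrt D+D\kappa)$. If $B<\sqrt D$, the theorem follows from $\sqrt D-B\le(D-B^2)/\sqrt D$. Otherwise it is immediate. ∎

### B.2 Proof of Theorem 4.2

The first inequality holds because squared Hellinger distance is at most KL divergence in either direction. For the second, assume $H>0$ and put $h=\mathbb EH^U$.

*An additive inequality.* Let $\bar P_s=(P_s+Q_s)/2$. For any $P,Q$, with $\bar P=(P+Q)/2$,
$$
\frac{H^2}2\le\int\frac{(dP-dQ)^2}{2(dP+dQ)}=\int\Big(\frac{dP}{d\bar P}-1\Big)^2d\bar P\le H^2.
$$
Since $dP/d\bar P\le2$, inequality (2) gives $H^2/8\le\mathrm{D_{KL}}(P\|\bar P)\le H^2$.

Apply Theorem 4.1 to the kernels $P_s,\bar P_s$. Assumption 1 holds with $K=3$ by Remark 4.1, and $\sqrt x\log(3e/x)$ is bounded on $(0,\log2]$. Hence, for a universal $C_0\ge1$,
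$$
H/3\le h+C_0\rho.\tag{11}
$$

*Amplification.* By Lemma A.1, (11) applies with the same $\rho$ to $k$ independent copies of $(S',U)$ and the product kernels. If $kH^2\le2$, then
$$
H(P^{\otimes k},Q^{\otimes k})^2=2-2(1-H^2/2)^k\ge kH^2/2.
$$
The Hellinger distance between the conditional products is at most $\sum_{l=1}^kH^{U_l}$, by the triangle inequality. Consequently,
$$
\sqrt k\,H/5\le kh+C_0\rho\qquad\text{whenever }kH^2\le2.\tag{12}
$$

If $\rho\le1/(10C_0)$, take $k=\lceil(10C_0\rho/H)^2\rceil$. Then $k\le\max\{1,2(10C_0\rho/H)^2\}$, so $kH^2\le2$. Also $C_0\rho\le\sqrt kH/10$. By (12),
$$h\ge\frac H{10\sqrt k}\ge c\min\{H,H^2/\rho\}.$$

If $\rho>1/(10C_0)$, joint convexity gives $H^2\le\mathbb E(H^U)^2\le\sqrt2\,h$. Thus $h\ge cH^2/\rho$. ∎

### B.3 Proof of Theorem 4.3

First suppose $K\ge1/D$. Put $M=K/D\ge1$, so that $D\ge M^{-1/2}$.

*Case 1: $P[\iota\mathbf 1_{\iota>12}]\le D/2$.* Since $f_+\le\iota_+$, we have $D(\{\iota\le12\})\ge D/2$. On $[0,e^{12}]$ we have $\varphi(r)\le C(\sqrt r-1)^2$, so $H^2\ge cD$. Theorem 4.2 gives $B\ge c\min\{\sqrt D,D/\rho\}$, which suffices.

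*Case 2: $P[\iota\mathbf 1_{\iota>12}]>D/2$.* Let $\Lambda=\max\{12,M^{1/4}\}$. At least one of
$$E_1=\{\iota>\Lambda\},\qquad E_2=\{12<\iota\le\Lambda\}$$
has $a=P[\iota\mathbf 1_E]\ge D/4$.

If it is $E_1$, Assumption 1 gives $a^2/a_2\ge1/(16M)$. Lemma A.4 with $\lambda=\Lambda$ yields
$$B\ge c\sqrt D\,M^{-\rho/2}M^{-2\rho/\Lambda}\ge c\sqrt D\,M^{-\rho/2},$$
because $M^{-1/4}\log M$ is bounded for $M\ge1$.

If it is $E_2$, then $\Lambda=M^{1/4}$ and $a_2\le\Lambda a$. Thus $a^2/a_2\ge D/(4\Lambda)\ge M^{-3/4}/4$. The exponent in Lemma A.4 with $\lambda=12$ is $2\rho/3$, so again $B\ge c\sqrt D\,M^{-\rho/2}$.

Finally, suppose $K<1/D$. Assumption 1 also holds with parameter $1/D$, so the preceding argument gives
$$B\ge c\min\{D/\rho,\ \sqrt D\,D^\rho\}.$$
Since $2\rho\le1$,
$$
D^\rho=\rho^{2\rho}(\sqrt D/\rho)^{2\rho}\ge e^{-2/e}\min\{1,\sqrt D/\rho\}.
$$
Hence $B\ge c\min\{D/\rho,\sqrt D\}$. This implies the theorem because $D\le K$. ∎

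### B.4 Proof of Corollary 4.1

Indices with $I=0$ satisfy the required inequalities trivially. For the others, $\sqrt I\log(eK/I)\le2\sqrt K$. Averaging Theorem 4.1 proves the first claim.

For the second, $K^{-1/(2m)}\ge e^{-1/2}$ and
$$I^{1/(2m)}=m^{-1/m}(m\sqrt I)^{1/m}\ge\tfrac12\min\{1,m\sqrt I\}.$$
Theorem 4.3 therefore gives $B_1\ge c\min\{B_0,mB_0^2\}$. The convex function $x\mapsto mx^2/(1+mx)$ lies between $\frac12\min\{x,mx^2\}$ and $\min\{x,mx^2\}$ for $x\ge0$. Apply Jensen's inequality to the average over $i$. ∎

### B.5 Proof of Theorem 4.4

Take $v=V_U(\Omega)/D$ and $\psi=(v-1)_+/(v+1)$. Then $0\le\psi\le1$ and $(1-\psi)\sqrt v\le1$, so (10) holds with $E=\Omega$. Lemma A.2, Cauchy–Schwarz and (2) give
$$
\sqrt D-B\le\mathbb E[\psi\sqrt{vD_U}]\le\sqrt{\mathbb ED_U\cdot\mathbb E[v\psi^2]}\le\sqrt{2\,\mathbb ED_U\cdot\operatorname{Ent}(v)}.
$$
We have $Qf_-+Pf_+=D$, $Qf_-^2\le D$ and $Pf_+^2\le KD$. Use subadditivity, (6), and (3) with $a=D$, together with $\log(f/K)\le f/K$. This gives
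$$
D\operatorname{Ent}(v)\le\rho\big(\operatorname{Ent}_Q(f_-)+\operatorname{Ent}_P(f_+)\big)\le\rho D\big(\log(K/D)+3\big)\le3\rho D\kappa.
$$
In the learning problem, $\mathbb ED_U=I(W;Z_i|U)$. ∎

### B.6 Verification of Remark 4.1

For $y\ge0$, we have $y^2\le(y+2)(y-1+e^{-y})$. Indeed, the right side minus the left vanishes at $0$ and has derivative $1-(y+1)e^{-y}\ge0$. Since $f_+=\iota-1+e^{-\iota}$ on $\{\iota>0\}$,
$$P[\iota^2\mathbf 1_{0<\iota\le\Lambda}]\le(\Lambda+2)D.$$
This proves the first claim.

If $W$ takes at most $q$ values, then
$$Pe^\iota=\sum_w\frac{\mathbb E[P(w|Z_i)^2]}{P(w)}\le q.$$
The same argument applies with $W$ and $Z_i$ exchanged. Take $\Lambda=2\log(q/D)+2$, which is positive because $D\le\log q$. Since $y^2e^{-y/2}\le16/e^2$ for $y\ge0$,
$$P[\iota^2\mathbf 1_{\iota>\Lambda}]\le16e^{-2}qe^{-\Lambda/2}\le D.$$
Thus $K=\Lambda+3$ suffices. ∎

## C Omitted Proofs in Section 5

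For $|t|\le1$, let
$$J(t)=\tfrac12[(1+t)\log(1+t)+(1-t)\log(1-t)].$$
Its power series shows that $t^2/2\le J(t)\le t^2$.

### C.1 Proof of Theorem 5.1

Theorem 4.3 gives the lower bound on $B^*$. Theorem 4.1 and $B^*\ge0$ give the upper bound on $\sqrt I-B^*$. Three examples establish the reverse inequalities.

In each example $\mu=\mu'$, and the input is $\mathrm{Bernoulli}(\gamma)$ and independent of the label. The algorithm uses only the label $Y$ of $Z_i$ and the count $N=\sum_jX'_j$. When $Y$ is a fair sign, $\iota\le\log2$, so Assumption 1 holds with $K=3$.

**Example 1 (Cancellation).** Let $Y$ be a fair sign and $0<\gamma\le1/m$. Put $\beta=(m-b)\gamma/(1-\gamma)\le1$. Define a multiplier $\eta$ as follows.

- If $N=1$, set $\eta=1$.
- If $N=0$, set $\eta=-1$ with probability $\beta$, and $\eta=0$ otherwise.
- If $N\ge2$, set $\eta=0$.

Output $W=\eta Y$. With $g=\gamma(1-\gamma)^{m-1}\in[\gamma/e,\gamma]$,
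$$\Pr(\eta=1)=mg,\qquad\Pr(\eta=-1)=(m-b)g.$$
Therefore
$$
I=(2m-b)g\,J\Big(\frac b{2m-b}\Big)\ge\frac{\rho b\gamma}{4e}.\tag{13}
$$

If all $b$ observed inputs are zero, then
$$
\Pr(\eta=1|U)=(m-b)\gamma(1-\gamma)^{m-b-1}=\beta(1-\gamma)^{m-b}=\Pr(\eta=-1|U),
$$
and hence $I^U=0$. The complementary event has probability at most $b\gamma$, and $I^U\le\log2$ always. By (13),
$$
B_b\le b\gamma\le11\,I/\rho.\tag{14}
$$
The information is continuous in $\gamma$, tends to zero as $\gamma\to0$, and is at least $\rho^2/11$ at $\gamma=1/m$. Thus (14) is attained for every prescribed $I\le(\rho/23)^2$. In this range it also gives $B_b\le\sqrt I/2$.

**Example 2 (A product event).** Let $Y$ be uniform on $\lfloor e^K\rfloor$ labels. Put
$$\Lambda=\log\lfloor e^K\rfloor\in[K/2,K],\qquad\delta=I/\Lambda\le\tfrac12,\qquad\gamma=\delta^{1/m}.$$
Output $Y$ if $N=m$, and an erasure symbol otherwise. The information density equals $\Lambda$ with probability $\delta$ and is zero otherwise. Thus the mutual information is $I$, and Assumption 1 holds.

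With probability $\delta^\rho$, all observed inputs equal one and $I^U=\delta^{1-\rho}\Lambda$. Otherwise $I^U=0$. Hence
$$
B_b=\sqrt I\,\delta^{\rho/2}\le\sqrt I\,(2I/K)^{\rho/2}.\tag{15}
$$
Since $K/I\ge4$, this also gives
$$
\sqrt I-B_b\ge c\sqrt I\min\{1,\rho\log(eK/I)\}.\tag{16}
$$

**Example 3 (A saving of order $\rho$).** Let $Y$ be a fair sign. For small $x\ge0$, let $F(x)$ be the square root of the mutual information of the binary-output channel
$$\Pr(W=1|Y=-1)=\tfrac14,\qquad\Pr(W=1|Y=1)=\tfrac14+x.$$
Expanding the binary entropy around $p=1/4+x/2$ gives
$$
F(x)^2=\frac{x^2}{8p(1-p)}+O(x^4),\qquad F(x)=\sqrt{\tfrac23}\Big(x-\tfrac23x^2+O(x^3)\Big).
$$
The function $F(x)^2/x^2$ extends to a positive analytic function near zero, so this expansion may be differentiated. In particular, $F''(0+)=-\frac43\sqrt{2/3}<-1$. There is therefore a universal $x_0\in(0,1/4]$ such that $F(x)\le x$ and $F''(x)\le-1$ on $[0,x_0]$.

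Put $c_1=F(x_0/2)^2$ and $\varepsilon=\min\{x_0/2,1/23\}$. Given $(\rho/23)^2\le I\le c_1$, choose $t\in(0,x_0/2]$ with $F(t)=\sqrt I$. Then $t\ge\rho/23$.

Take $\gamma=1/m$ and $\zeta=\mathbf 1_{N\ge1}-\Pr(N\ge1)$. The algorithm uses the channel above with $x=t+\varepsilon\zeta$. All its probabilities lie in $[0,1]$. Since $\mathbb E\zeta=0$, the unconditional information is $I$.

Let $\Delta=\mathbb E[\zeta|U]$. If some observed input is one, then $\Delta=(1-1/m)^m\ge1/4$. This event has probability at least $1-e^{-\rho}\ge\rho/2$. Otherwise,
$$\Delta=(1-1/m)^m-(1-1/m)^{m-b}\in[-\rho,0].$$
Thus $t+\varepsilon\Delta\in[0,x_0]$, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\ge\rho/32$. Taylor's theorem gives
$$
B_b=\mathbb EF(t+\varepsilon\Delta)\le\sqrt I-\varepsilon^2\rho/64.\tag{17}
$$

**Combining the examples.** If $\sqrt I\le\rho/23$, then (14) gives $B^*\le11I/\rho$. Otherwise (15) gives $B^*\le\sqrt I\le23I/\rho$. Together with (15), these bounds prove the first formula.

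For the second formula, we have
$$\sqrt I-B^*\ge c\min\{\sqrt I,\rho\}.$$
This follows from Example 1 when $I\le(\rho/23)^2$, from (17) when $(\rho/23)^2\le I\le c_1$, and from (16) when $I\ge c_1$. Combine it with (16), using $\min\{z,x+y\}\le\min\{z,x\}+\min\{z,y\}$ for $x,y,z\ge0$. ∎

### C.2 Proof of Theorem 5.2

*The problem.* Let $\gamma=m/n\le1/m$. In both domains, an instance is $((A,\xi),Y)$ with independent components. Here $A$ is uniform on $[n]$, $\xi\sim\mathrm{Bernoulli}(\gamma)$, and $Y$ is a fair sign. A hypothesis $w\in\{-1,0,1\}^n$ predicts $w_A$ and incurs loss $(1-Yw_A)/2$.

*The algorithm.* For each $a\in[n]$, let $\sigma_a$ be the label of a uniformly chosen source instance with $A=a$. If there is none, use an independent fair sign. Generate a single multiplier $\eta$ from the target bits $\xi'_1,\dots,\xi'_m$ by Example 1 with $b=1$. Output $W=\eta\sigma$. This rule is invariant under permutations of either sample.

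*The information.* Given $Z_i=((a,\xi),y)$, instance $i$ is selected in its cell with probability
$$
\theta=\mathbb E\frac1{1+\mathrm{Bin}(n-1,1/n)}=1-(1-1/n)^n\in[\tfrac12,1].
$$
Given also all cells and selected indices, the entries of $\sigma$ are independent fair signs, except that $\sigma_a=y$ when $i$ is selected. Thus
$$\Pr(\sigma=s|Z_i)=2^{-n}(1+\theta s_ay).$$

For any batch size $b$, put $p=\Pr(\eta\ne0|U)$ and $\bar\eta=\mathbb E[\eta|U]$. The output is the zero vector with conditional probability $1-p$. For $w\in\{-1,1\}^n$,
$$\Pr(W=w|Z_i,U)=2^{-n}(p+\theta\bar\eta\,w_ay).$$
It follows that
$$
I^U=p\,J(\theta\bar\eta/p)\asymp\bar\eta^2/p,\tag{18}
$$
with both sides interpreted as zero when $p=0$. Taking $b=0$ also shows that $\iota\le\log2$, so $K=3$ is valid.

*The case $b=0$.* Here $p=(2m-1)g$ and $\bar\eta=g$, where $g=\gamma(1-\gamma)^{m-1}\asymp\gamma$. By (18), $I\asymp\gamma/m=1/n$. Hence $G_0\asymp n^{-1/2}$.

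*The case $b=1$.* Cancellation gives $I^U=0$ when the observed bit is zero, and (18) gives $I^U\le1$ otherwise. Thus $G_1\le\gamma$. Every hypothesis has population risk $1/2$, while the expected empirical risk is $(1-\theta g)/2$. Therefore $\mathrm{Err}=\theta g/2\asymp\gamma$. Inequality (1) now gives $G_1\asymp\gamma=m/n$.

*The case $2\le b\le m$.* All observed bits are zero with probability $(1-\gamma)^b\ge1/4$. On this event, with $g_b=\gamma(1-\gamma)^{m-b-1}\ge\gamma/4$,
$$
p=(2m-b-1)g_b,\qquad\bar\eta=-(b-1)g_b.
$$
By (18), $I^U\ge c\gamma/m=c/n$ there. Hence $G_b\ge c/\sqrt n$. ∎
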